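\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=6.6in,textheight=24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{Shape-preserving wavelet density estimation beyond the Hellinger distance: exact minimax rates in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Squaring a wavelet estimate of $\sqrt f$ is a convenient way to obtain a proper probability density. Aya-Moreno, Geenens and Penev gave a multivariate estimator of this kind, with a Hellinger risk bound of order $n^{-2m/(2m+d)}+n^{-2/d}$ for densities of Sobolev smoothness $m$ that are bounded away from zero. This paper constructs an explicit estimator for which the second term disappears, the density may vanish or be unbounded, and the loss may be the Kullback--Leibler divergence or any power divergence of order $\lambda\le1+2m/d$. Beyond that order the minimax rate becomes $n^{-1+d(\lambda-1)/(2m\lambda)}$, as long as this tends to zero, and the same construction attains it. The upper and lower bounds match without logarithmic factors, also at the transition, and extend to all Sobolev balls that are compact in $L_2$. In particular, they determine the minimax rate under $\chi^2$ loss.
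\end{abstract}

\section{Introduction}

Wavelet expansions describe a function scale by scale and region by region, which makes them well suited to estimating a density $f$ of uneven regularity (Donoho et al., 1996). A truncated expansion can be negative, however. Penev and Dechevsky (1997) and Pinheiro and Vidakovic (1997) avoided this by expanding $g=\sqrt f$ and squaring the result. After normalisation, such an estimator is `shape-preserving': it is itself a density.

Aya-Moreno, Geenens and Penev (2018), hereafter AGP, carried this idea to $\R^d$ by means of nearest-neighbour balls. They consider densities on a convex compact set $C$ which have bounded gradient, satisfy $0<a_1\le f\le a_2$, and lie in a ball of the Sobolev space $W^{m,2}(C)$. For $n$ observations, first neighbours and resolution level $J$, their main theorem states that
\begin{equation}\label{agp}
\E\|\hat g_J^{\rm AGP}-\sqrt f\|_2^2\le\kappa_12^{-2Jm}+\kappa_2n^{-2/d}+\kappa_32^{dJ}/n .
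\end{equation}
This gives the optimal rate $n^{-2m/(2m+d)}$ only if $d(m-1)\le2m$.\footnote{The first term also requires a basis adapted to $C$, because $f$ jumps at the boundary. For instance, the root of the uniform density on $[0,1/3]$ lies at squared distance of order $2^{-J}$ from the Haar space of level $J$. In this paper the domain $C$ is therefore known. The support of $f$ may be an unknown subset of it.}

The loss in (\ref{agp}) is of Hellinger type, and it is lenient towards an estimate which is much too small somewhere. When a density is wanted for prediction or for importance sampling, the relevant losses are the power divergences
\[
D_\lambda(f\|q)=\frac1{\lambda-1}\Big(\int f^\lambda q^{1-\lambda}-1\Big)\quad(\lambda>1),\qquad D_1(f\|q)=\int f\log\frac fq .
\]
Here $D_1$ is the Kullback--Leibler divergence and $D_2=\int(f-q)^2/q$ is the $\chi^2$ divergence. They satisfy
\begin{equation}\label{order}
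\|\sqrt q-\sqrt f\|_2^2\le D_\lambda(f\|q)\le D_{\lambda'}(f\|q),\qquad1\le\lambda\le\lambda'.
\end{equation}
For large $J$ the estimator of AGP has infinite risk under all these divergences, since with positive probability it vanishes on part of the support.

Rates under Hellinger loss are well understood. The test-based estimators of Birg\'e (2006) and Baraud and Birg\'e (2018) need no lower bound on $f$, and Sart (2024) determined the rates on the real line when $\sqrt f$ lies in a Besov ball. Compton and Li (2026) gave fast univariate algorithms, and Aya-Moreno et al.\ (2022) added cross-validation and thresholding to the AGP estimator. For $\lambda=1$, Yang and Barron (1999) bound the minimax risk through covering numbers. With the entropy estimates of Birman and Solomyak (1967), their method yields the rate $n^{-2m/(2m+d)}$ for a mixture over an exponentially large net. Compton et al.\ (2026) treat finite dictionaries and their mixtures under the same loss. Much less is known for $\lambda>1$. Gy\"orfi et al.\ (1998) study the $\chi^2$ risk of the smoothed histogram of Barron et al.\ (1992), and Kamath et al.\ (2015) consider finite alphabets. We know of no minimax rate for $\lambda>1$ over Sobolev classes whose members may vanish.

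This paper determines these rates and attains them with an explicit estimator. When $\sqrt f$ ranges over a sufficiently large ball of $W^{m,2}(C)$, the result is
\begin{equation}\label{headline}
\inf_{\hat f}\sup_f\E D_\lambda(f\|\hat f)\asymp n^{-\frac{2m}{2m+d}}+n^{-1+\frac d{2m}\left(1-\frac1\lambda\right)},
\end{equation}
for all $d\ge1$, $m>0$ and $\lambda\ge1$ such that the right-hand side tends to zero. The rates claimed as new are those for $\lambda>1$. Section \ref{sec:def} defines the estimator. Section \ref{sec:coef} studies its coefficients, and Section \ref{sec:main} gives the risk bounds, their optimality and the extension to $W^{m,p}$. Section \ref{sec:ccl} concludes, and the proofs are in the Appendix.

\section{Definition of the estimator}\label{sec:def}

\subsection{Motivation}

AGP estimate $\int\phi g$ by a multiple of $\sum_i\phi(X_i)\sqrt{V_i/n}$, where $V_i$ is the volume of the nearest-neighbour ball of $X_i$. Write $F_n$ for the empirical measure and $|A|$ for the volume of a set $A$. With small cells $A$ in place of balls, the corresponding estimate of $g$ on $A$ is $\sqrt{F_n(A)/|A|}$, as in the root--unroot method of Brown et al.\ (2010). Both constructions treat $g$ as locally constant, which creates a bias that further smoothness does not remove. Given a preliminary estimate $u$, one can instead keep the shape of $|u|$ on $A$, rescale it so that its square has mass $F_n(A)$, and project. This is an alternating projection of the type used in phase retrieval by Gerchberg and Saxton (1972). Up to noise and approximation error, each repetition will halve the error.

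To control $D_\lambda$, the squared estimate must also be kept away from zero. The classical device is to add one fictitious observation to each cell (Barron et al., 1992), which at level $J$ creates a floor of order $2^{dJ}/n$. A narrow peak may nevertheless contain several observations and still fall below the threshold used to detect fine detail. With a constant floor, such peaks would cost a logarithmic factor in the proof below. We therefore raise the floor close to the data, in proportion to a small negative power of the nearest-neighbour volume. Any such power removes the logarithm, and a small one adds little mass.

\subsection{Definition}

Let $C=\Psi([0,1]^d)\subset\R^d$, where $\Psi$ is a fixed bi-Lipschitz map. Every convex compact set with non-empty interior has this form, through a radial map. The \emph{cells} of level $j$ are the images of the $2^{dj}$ dyadic cubes of side $2^{-j}$. Up to null sets, they form a partition $\Qs_j$ of $C$. Write $j(Q)$ for the level of a cell $Q$ and $\|\cdot\|_Q$ for the norm of $L_2(Q)$.

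Fix an integer $R\ge1$, and let $P_Q$ be the orthogonal projection of $L_2(Q)$ onto the polynomials of degree at most $R$. These spaces generate the multiwavelet analysis of Alpert (1993). If $(\varphi_{Q,z})_z$ is an orthonormal basis of the range of $P_Q$, the scaling coefficients of $g$ are $\alpha_{Q,z}=\int_Q\varphi_{Q,z}g$.

Fix also an integer $s$ as in Lemma \ref{lem:fine}; it depends only on $d$, $R$ and $\Psi$. Let $\mathcal A(Q)$ consist of the $2^{ds}$ cells of level $j(Q)+s$ inside $Q$. For a non-zero polynomial $u$, put
\begin{equation}\label{iter}
T_Qu=P_Q\Big(\sum_{A\in\mathcal A(Q)}\sqrt{F_n(A)}\,\frac{|u|\one_A}{\|u\|_A}\Big).
\end{equation}
If $Q$ contains no observation, set $u_Q=0$. Otherwise, let $u_Q$ be the result of $1+\lceil\log_2n\rceil$ applications of $T_Q$ to the constant $|Q|^{-1/2}$. Each iterate has a positive integral, so the iteration is well defined. We extend $u_Q$ by zero outside $Q$ and call its coefficients $\hat\alpha_{Q,z}$. Note that $\|u_Q\|_Q^2\le F_n(Q)$.

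Now choose a level $J\ge0$ with $2^{dJ}\le n$, and write
\[
\tau=2^{dJ}/n,\qquad\ell(Q)=j(Q)-J .
\]
From here on, only cells with $\ell(Q)\ge0$ are considered. The estimated detail on $Q$ is $\Delta_Q=\sum_{Q'}u_{Q'}-u_Q$, where $Q'$ runs over the $2^d$ children of $Q$. Call $Q$ \emph{significant} if
\[
\|\Delta_Q\|_Q>(1+\ell(Q))/\sqrt n,
\]
and let $\widehat\Ts$ be the set of cells which contain or equal a significant cell. The estimator of $\sqrt f$ is
\begin{equation}\label{ghat}
\hat g_J=\sum_{Q\in\Qs_J}u_Q+\sum_{Q\in\widehat\Ts}\Delta_Q .
\end{equation}
This is tree thresholding (Cohen et al., 2001), with level-dependent thresholds in the spirit of Delyon and Juditsky (1996).

A significant cell holds more than $(1+\ell(Q))^2/4$ observations. Hence only $O(n)$ cells can be significant, and (\ref{ghat}) requires $O(n\log n)$ evaluations of (\ref{iter}), each of fixed size. The sum telescopes to $\sum u_Q$ over a partition of $C$, so that $\|\hat g_J\|_2\le1$.

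Finally, let $k(x)$ be the largest $\ell\ge0$ such that the cell of level $J+\ell$ containing $x$ also contains an observation, with $k(x)=0$ if there is none. It is finite for almost every $x$, and that cell is a dyadic version of the nearest-neighbour ball of $x$. With $\delta=1/(4R)$, define the floor $\eta^2$ and the density estimator by
\begin{equation}\label{fhat}
\eta(x)=\big(\tau\,2^{\delta dk(x)}\big)^{1/2},\qquad\hat f_J=\frac{\max(\hat g_J^2,\eta^2)}{\int_C\max(\hat g_J^2,\eta^2)} .
\end{equation}

\section{Properties of the estimators of the wavelet coefficients}\label{sec:coef}

The following assumption is in force throughout.

\begin{assumption}\label{ass:sample}
The observations $X_1,\dots,X_n$ are independent, with common distribution $F$ and density $f=g^2$ on $C$, where $g\ge0$.
\end{assumption}

Let $b_Q=\|g-P_Qg\|_Q$ be the local approximation error, and define $\xi_Q\ge0$ by
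\[
\xi_Q^2=n\sum_{A\in\mathcal A(Q)}\big(\sqrt{F_n(A)}-\sqrt{F(A)}\big)^2 .
\]

\begin{proposition}\label{prop:coef}
Under Assumption \ref{ass:sample}, for every cell $Q$,
\[
\Big(\sum_z(\hat\alpha_{Q,z}-\alpha_{Q,z})^2\Big)^{1/2}=\|u_Q-P_Qg\|_Q\le4b_Q+\frac{1+2\xi_Q}{\sqrt n}.
\]
Moreover, $\P(\xi_Q>t)\le2^{ds+1}\exp(-2^{-ds}t^2)$ for all $t>0$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

The corresponding result of AGP has a bias term of order $n^{-1/d}$, which produces the middle term of (\ref{agp}). Here it is replaced by $b_Q$, which benefits from the smoothness of $g$ up to order $R+1$. No upper or lower bound on $f$ is involved.

\section{Properties of the estimators of $\sqrt f$ and $f$}\label{sec:main}

For $1\le p<\infty$ and integer $m$, the Sobolev seminorm on $Q$ is given by $|g|_{m,p,Q}^p=\sum_{|\nu|=m}\int_Q|D^\nu g|^p$. For $m=\lfloor m\rfloor+\theta$ with $0<\theta<1$, it is given by
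\[
|g|_{m,p,Q}^p=\sum_{|\nu|=\lfloor m\rfloor}\int_Q\int_Q\frac{|D^\nu g(x)-D^\nu g(y)|^p}{\|x-y\|^{d+\theta p}}\,dx\,dy .
\]
In both cases $Q\mapsto|g|^p_{m,p,Q}$ is superadditive over disjoint cells. Let $\Fs^{m,p}(L)$ be the class of densities $f$ on $C$ such that $\sqrt f\in W^{m,p}(C)$ and $|\sqrt f|_{m,p,C}\le L$.

\begin{assumption}\label{ass:smooth}
We have $0<m\le R+1$, $1\le p<\infty$ and $\sigma:=m/d+1/2-1/p>0$.
\end{assumption}

The last condition says exactly that $W^{m,p}(C)$ embeds compactly in $L_2(C)$. Below, $\kappa$ and $c$ are positive constants which may change from line to line. They may depend on $d,\Psi,R,s,m,p$ and on the exponent of the loss. They depend on $L$ only in statements about rates where $L$ is not displayed in the bound.

\subsection{Local error bounds}

The local behaviour of the estimator is described by an adaptive partition of the kind introduced by Birman and Solomyak (1967). For $f\in\Fs^{m,p}(L)$, put
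\[
\beta_Q=2^{-d\sigma j(Q)}|g|_{m,p,Q},\qquad\Ts=\{Q:\ell(Q)\ge0,\ \beta_Q>n^{-1/2}\}.
\]
The set $\Ts$ is finite, and $\beta_Q$ does not increase from a cell to its children. Hence the maximal cells with $\ell(Q)\ge0$ which are not in $\Ts$ form a finite partition $\Lambda$ of $C$. Write $\omega_Q=2^{dj(Q)}/n=\tau2^{d\ell(Q)}$.

\begin{proposition}\label{prop:local}
Under Assumptions \ref{ass:sample} and \ref{ass:smooth}, let $f\in\Fs^{m,p}(L)$, and let $2\le r<\infty$ satisfy $m/d>1/p-1/r$. Then
\begin{align*}
(i)\quad&\E\int_Q|\hat g_J-g|^r\le\kappa\,(1+\ell(Q))^r\,\omega_Q^{r/2}|Q|\qquad\text{for every }Q\in\Lambda;\\
(ii)\quad&\E\int_C\eta^2\one\{g<\eta\}\le\kappa\,\#\Lambda/n .
\end{align*}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

Part $(ii)$ says that the floor wastes no more than a bounded number of observations' worth of mass per cell of $\Lambda$, on average.

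\subsection{Uniform risk bounds and their optimality}

For $\lambda\ge1$, define
\begin{equation}\label{gamma}
\lambda^*=1+\sigma p=p\Big(\frac md+\frac12\Big),\qquad\bar\lambda=\max(\lambda,\lambda^*),\qquad\gamma=\frac1{2\sigma}\Big(1-\frac1{\bar\lambda}\Big).
\end{equation}
If $\lambda\le\lambda^*$, then $\gamma=d/(2m+d)<1$. In general, $\gamma<1$ is equivalent to $m/d>1/p-1/(2\bar\lambda)$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:sample} and \ref{ass:smooth}, let $\lambda\ge1$ be such that $\gamma<1$. Then, for all $n\ge1$, $L>0$ and $J\ge0$ with $2^{dJ}\le n$,
\[
\sup_{f\in\Fs^{m,p}(L)}\E\Big(\|\hat g_J-\sqrt f\|_2^2+D_\lambda(f\|\hat f_J)\Big)\le\frac\kappa n\left\{2^{dJ}+\left(\frac{(nL^2)^{1/(2\sigma)}}{2^{dJ}}\right)^{\bar\lambda-1}\right\}.
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For $p=2$ we have $\sigma=m/d$, and we obtain (\ref{agp}) without its middle term and for a stronger loss.

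\begin{corollary}\label{cor:two}
For every $d\ge1$, $0<m\le R+1$ and $1\le\lambda\le1+2m/d$,
\[
\sup_{f\in\Fs^{m,2}(L)}\E\Big(\|\hat g_J-\sqrt f\|_2^2+D_\lambda(f\|\hat f_J)\Big)\le\kappa\Big(L^22^{-2Jm}+\frac{2^{dJ}}n\Big).
\]
\end{corollary}

The class considered by AGP is contained in some $\Fs^{m,2}(L)$, by the chain rule and the Gagliardo--Nirenberg inequality. Their $L_2$ bound for $f$ itself also extends to all dimensions. Indeed, suppose that $f\le a_2$, and let $\check f_J$ be $\min(\hat f_J,a_2)$ plus the non-negative constant which makes it a density on $C$. Then $\check f_J-f$ equals $\min(\hat f_J,a_2)-f$ minus its mean. Therefore $\|\check f_J-f\|_2^2\le4a_2\|\hat f_J^{1/2}-g\|_2^2$, and (\ref{order}) applies.

The two terms in Theorem \ref{thm:upper} are balanced when $2^{dJ}\asymp n^\gamma$. The resulting rate cannot be improved.

\begin{theorem}\label{thm:minimax}
Under Assumptions \ref{ass:sample} and \ref{ass:smooth}, there is $L_0=L_0(C,m,p)$ such that the following holds for every $L\ge L_0$ and $\lambda\ge1$. If $\gamma<1$, then, as $n\to\infty$,
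\[
\inf_{\hat f}\sup_{f\in\Fs^{m,p}(L)}\E D_\lambda(f\|\hat f)\asymp n^{\gamma-1}=
\begin{cases}
n^{-\frac{2m}{2m+d}},&\lambda\le\lambda^*,\\[3pt]
n^{-\frac{2m-2d/p+d/\lambda}{2m-2d/p+d}},&\lambda\ge\lambda^*,
\end{cases}
\]
where the infimum is over all density-valued estimators. The rate is attained by $\hat f_J$, with $J$ the largest integer such that $2^{dJ}\le n^\gamma$. If $\gamma=1$, the minimax risk is bounded away from zero. If $\gamma>1$, it is infinite for every $n$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Since $R$ is arbitrary, this proves (\ref{headline}). For example, the minimax $\chi^2$ risk over $\Fs^{m,2}(L)$ has order $n^{-2m/(2m+d)}$ if $m\ge d/2$, and order $n^{-1+d/(4m)}$ if $d/4<m\le d/2$. It does not tend to zero if $m\le d/4$. The condition $L\ge L_0$ ensures that the class contains densities which vanish on an open set.

The second exponent in Theorem \ref{thm:minimax} is the `sparse' exponent of Donoho et al.\ (1996) for the squared $L_{2\lambda}$ norm. In their problem $n$ has to be replaced by $n/\log n$. Here no logarithm appears, even at $\lambda=\lambda^*$.

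\subsection{Adaptation}

The best level $J$ depends on the smoothness. Whether this dependence can be removed is determined in part by the loss.

\begin{proposition}\label{prop:adapt}
$(i)$ There is an estimator, depending only on $\Psi$, $R$ and $s$, whose maximal Kullback--Leibler risk over $\Fs^{m,p}(L)$ is $O(n^{-2m/(2m+d)})$ for every $L$ and every $(m,p)$ satisfying Assumption \ref{ass:smooth}.

$(ii)$ Under Assumption \ref{ass:smooth}, let $\lambda\ge2$, $\gamma<1$ and $L\ge L_0$. If $m'$, and then $L'$, are large enough, no sequence of estimators attains the minimax rate for $D_\lambda$ over both $\Fs^{m,p}(L)$ and $\Fs^{m',p}(L')$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\section{Conclusions and future work}\label{sec:ccl}

Iterating the estimation of the coefficients of $\sqrt f$ removes the restriction on the dimension in (\ref{agp}), together with the bounds on the density. A floor based on nearest-neighbour volumes then turns the estimate into a density which is rate-optimal for every power divergence of order $\lambda\ge1$ under which uniform consistency is possible. The classical rate persists exactly up to the order $p(m/d+1/2)$.

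These results concern the estimator (\ref{fhat}), not the original estimator of AGP, and they assume a known bounded domain. The constants, in particular $s$, have not been optimised, and no claim is made about performance in small samples. Unbounded domains and adaptation for $1<\lambda<2$ are not treated here.

\appendix
\section{Appendix}

\subsection*{Preliminaries}

Since $\Psi$ is bi-Lipschitz, a cell $Q$ of level $j$ contains a ball of radius $c2^{-j}$ and lies in a concentric ball $B_Q$ of radius $\kappa2^{-j}$. In particular, $|Q|\asymp2^{-dj}$. Every non-zero polynomial $u$ of degree at most $R$ therefore satisfies
\begin{gather}
\sup_{B_Q}|u|+2^{-j}\sup_{B_Q}\|\nabla u\|\le\kappa|Q|^{-1/2}\|u\|_Q,\label{sup}\\
|\{x\in Q:|u(x)|\le t\}|\le\kappa|Q|\big(t^2|Q|/\|u\|_Q^2\big)^{1/(2R)}.\label{remez}
\end{gather}
The first bound follows from scaling and the equivalence of norms in finite dimension. The second follows from the inequality of Brudnyi and Ganzburg (1973): if $E$ is a subset of positive measure of a convex body $B$, then $\sup_B|u|\le(4d|B|/|E|)^R\sup_E|u|$.

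We also use the Sobolev--Poincar\'e inequality in the following form. Under Assumption \ref{ass:smooth}, if $2\le r<\infty$ and $m/d>1/p-1/r$, then
\begin{equation}\label{sob}
\|g-P_Qg\|_{L_r(Q)}\le\kappa|Q|^{1/r-1/2}\beta_Q;\qquad\text{in particular, }b_Q\le\kappa\beta_Q .
\end{equation}
To see that the constant is uniform in $Q$, dilate $Q$ by $2^{j(Q)}$. The result is an image of the unit cube under a map with fixed bi-Lipschitz constants. On the cube, $\inf_{a\in\R}\|\phi-a\|_{r'}\le\kappa|\phi|_{\theta,p'}$ whenever $0<\theta\le1$, $1\le p',r'<\infty$ and $\theta/d>1/p'-1/r'$ (see Di Nezza et al., 2012, for the fractional embedding). This inequality is preserved by bi-Lipschitz maps. Let $v$ be the polynomial of degree less than $m$ for which all derivatives of $g-v$ of order less than $m$ have mean zero. Applying the inequality successively to these derivatives gives $\|g-v\|_r\le\kappa|g|_{m,p}$. By (\ref{sup}), $P_Q$ is uniformly bounded on $L_r$, and scaling back gives (\ref{sob}).

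\begin{lemma}\label{lem:fine}
There is an integer $s=s(d,R,\Psi)$ such that, for every cell $Q$ and all polynomials $u\ne0$ and $h$ of degree at most $R$,
\[
\sum_{A\in\mathcal A(Q)}\min_{a\in\R}\|h-au\|_A^2\le\tfrac1{16}\|h\|_Q^2 .
\]
\end{lemma}

\begin{proof}
In this proof the constants do not depend on $s$. Normalise so that $\|u\|_Q^2=\|h\|_Q^2=|Q|$. By (\ref{sup}), $u$ and $h$ are bounded by $\kappa$ and oscillate by at most $\kappa2^{-s}$ on each $A$. Put $t=2^{-s/4}$.

If $\inf_A|u|\ge t$, then $h/u$ oscillates on $A$ by at most $\kappa2^{-s}t^{-2}=\kappa2^{-s/2}$. Take for $a$ one of its values. These cells contribute at most $\kappa2^{-s}|Q|$ in total.

The other cells lie in $\{|u|\le\kappa t\}$, so their total volume is at most $\kappa t^{1/R}|Q|$ by (\ref{remez}). Take $a=0$ on them. The whole sum is then at most $\kappa2^{-s/(4R)}|Q|$, which is below $|Q|/16$ for large $s$.
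\end{proof}

\subsection*{Proof of Proposition \ref{prop:coef}}

Put $v=P_Qg$. If $Q$ contains no observation, then $\|v\|_Q\le\sqrt{F(Q)}=\xi_Q/\sqrt n$, as required. Otherwise, let $u\neq0$ be a polynomial of degree at most $R$. The functions $e_A=|u|\one_A/\|u\|_A$ are orthonormal. Set
\[
w=\sum_A\sqrt{F_n(A)}\,e_A,\qquad w'=\sum_A\|v\|_A\,e_A .
\]
Since $\sqrt{F(A)}=\|g\|_A$, we have $\|w-w'\|_Q\le\xi_Q/\sqrt n+b_Q$. Since $g\ge0$, we have $\||v|-g\|_Q\le b_Q$. For any real $a$,
\[
\big\|w'-|v|\big\|_A\le\big|\|v\|_A-\|au\|_A\big|+\big\||au|-|v|\big\|_A\le2\|v-au\|_A .
\]
Lemma \ref{lem:fine} with $h=v-u$ thus gives $\|w'-|v|\|_Q\le\frac12\|u-v\|_Q$. Consequently,
\[
\|T_Qu-v\|_Q=\|P_Q(w-g)\|_Q\le\|w-g\|_Q\le\tfrac12\|u-v\|_Q+2b_Q+\xi_Q/\sqrt n .
\]
The initial error is at most $2$. After $1+\lceil\log_2n\rceil$ steps, the error is at most $4b_Q+2\xi_Q/\sqrt n+1/n$.

For a binomial variable $N$, Chernoff's bound and the fact that the Kullback--Leibler divergence dominates the squared Hellinger distance give $\P(|\sqrt N-\sqrt{\E N}|>t)\le2e^{-t^2}$. A union bound over $\mathcal A(Q)$ gives the tail of $\xi_Q$.\qed

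\subsection*{Proof of Proposition \ref{prop:local}}

\textbf{Part $(i)$.} Fix $Q\in\Lambda$. Every cell $Q'\subseteq Q$ has $b_{Q'}\le\kappa n^{-1/2}$ by (\ref{sob}). Proposition \ref{prop:coef} then gives $\|u_{Q'}-g\|_{Q'}\le\kappa(1+\xi_{Q'})/\sqrt n$. Applying this to $Q'$ and to its children, we obtain
\begin{equation}\label{tail}
\P\big(\sqrt n\|\Delta_{Q'}\|_{Q'}>t\big)\le\kappa e^{-ct^2},\qquad Q'\subseteq Q .
\end{equation}
A union bound over $Q'$ and its descendants yields
\begin{equation}\label{keep}
\P(Q'\in\widehat\Ts)\le\kappa\sum_{i\ge0}2^{di}e^{-c(1+\ell(Q')+i)^2}\le\kappa e^{-c\ell(Q')^2},\qquad Q'\subseteq Q .
\end{equation}

For $x\in Q$, let $Q_i$ be the cell of level $J+i$ containing $x$. By telescoping,
\[
\hat g_J(x)-u_Q(x)=-\sum_{0\le i<\ell(Q)}\Delta_{Q_i}(x)\one\{Q_i\notin\widehat\Ts\}+\sum_{i\ge\ell(Q)}\Delta_{Q_i}(x)\one\{Q_i\in\widehat\Ts\}.
\]
By (\ref{sup}) on the children of $Q_i$, we have $|\Delta_{Q_i}(x)|\le\kappa(\tau2^{di})^{1/2}\sqrt n\|\Delta_{Q_i}\|_{Q_i}$. A cell outside $\widehat\Ts$ is not significant, so the first sum is bounded in absolute value by
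\[
\kappa\sum_{i<\ell(Q)}(1+i)(\tau2^{di})^{1/2}\le\kappa\,\ell(Q)\,\omega_Q^{1/2}.
\]
By (\ref{tail}), (\ref{keep}) and the Minkowski and Cauchy--Schwarz inequalities, the $L_r(\P)$ norm of the second sum is at most
\[
\kappa\sum_{i\ge0}(\tau2^{di})^{1/2}e^{-ci^2}\le\kappa\tau^{1/2}\le\kappa\,\omega_Q^{1/2}.
\]
Next, Proposition \ref{prop:coef} and (\ref{sup}) give $|u_Q(x)-P_Qg(x)|\le\kappa(1+\xi_Q)\omega_Q^{1/2}$. Finally, (\ref{sob}) gives
\begin{equation}\label{leaf}
\int_Q|g-P_Qg|^r\le\kappa\,\omega_Q^{r/2}|Q| .
\end{equation}
These four bounds prove $(i)$.

\medskip\noindent\textbf{Part $(ii)$.} Write $\eta_\ell^2=\tau2^{\delta d\ell}$ and $\mu_Q=nF(Q)$. If $k(x)=\ell\ge1$, the cell $Q$ of level $J+\ell$ containing $x$ holds an observation, which has probability at most $\min(1,\mu_Q)$. Hence
\[
\E\int\eta^2\one\{g<\eta\}\le\tau|C|+\sum_{\ell\ge1}\sum_{Q\in\Qs_{J+\ell}}W_Q,\qquad W_Q=\min(1,\mu_Q)\,\eta_\ell^2\,|\{x\in Q:g<\eta_\ell\}| .
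\]
We claim that
\begin{equation}\label{WQ}
W_Q\le\kappa\min(n^{-1},b_Q^2)+\kappa\,\tau|Q|\,2^{-\delta d\ell/2}.
\end{equation}
Since $\eta_\ell^2|Q|\le\kappa n^{-1}2^{-(1-\delta)d\ell}$, we always have $W_Q\le\kappa\min(n^{-1},F(Q))$. This proves (\ref{WQ}) if $F(Q)\le2b_Q^2$.

Otherwise, $v=P_Qg$ satisfies $\|v\|_Q^2=F(Q)-b_Q^2>\mu_Q/(2n)$. Where $g<\eta_\ell$ and $|v|>2\eta_\ell$, we have $\eta_\ell^2\le(g-v)^2$. On the set where $|v|\le2\eta_\ell$ we use (\ref{remez}), whose exponent is $2\delta$. This gives
\[
\eta_\ell^2\,|\{x\in Q:g<\eta_\ell\}|\le b_Q^2+\kappa\,\tau|Q|\,2^{\delta d\ell}\big(2^{-(1-\delta)d\ell}/\mu_Q\big)^{2\delta}.
\]
Now $\min(1,\mu_Q)\le\mu_Q^{2\delta}$, and $\delta-2\delta(1-\delta)\le-\delta/2$ because $\delta\le1/4$. Together with $W_Q\le\kappa/n$, this proves (\ref{WQ}).

The second terms in (\ref{WQ}) sum to at most $\kappa\tau$, and $\tau\le\#\Lambda/n$. For the first terms, the cells of $\Ts$ contribute at most $\kappa\#\Ts/n\le\kappa\#\Lambda/n$. Every other cell lies in some $Q\in\Lambda$. Superadditivity, combined with H\"older's inequality when $p>2$, shows that
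\[
\sum_{Q'\subseteq Q,\ j(Q')=j(Q)+i}\beta_{Q'}^2\le2^{-2d\sigma i}\,2^{di(1-2/p)_+}\beta_Q^2\le2^{-2i\min(d\sigma,m)}\,n^{-1}.
\]
Since $b_{Q'}\le\kappa\beta_{Q'}$, summing over $i\ge0$ and $Q\in\Lambda$ completes the proof.\qed

\subsection*{Proof of Theorem \ref{thm:upper}}

By (\ref{order}), we may assume that $\lambda=\bar\lambda$, so that $\lambda-1\ge\sigma p>0$. Since $\gamma<1$, Proposition \ref{prop:local} applies with $r=2$ and with $r=2\lambda$. Put
\[
H=\frac1n\sum_{Q\in\Lambda}2^{d(\lambda-1)\ell(Q)}\asymp\tau^{1-\lambda}\sum_{Q\in\Lambda}\omega_Q^\lambda|Q| .
\]
We first bound the risk by $\kappa H$, and then evaluate $H$.

\medskip\noindent\textbf{Normalisation.} Let $q=\max(\hat g_J^2,\eta^2)$ and $Z=\int q$. At most $n$ cells of any level hold an observation. Thus, for $\ell\ge1$,
\[
|\{k\ge\ell\}|\le\kappa\min\big(1,(\tau2^{d\ell})^{-1}\big)\le\kappa(\tau2^{d\ell})^{-1/2}.
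\]
As $\delta\le1/4$ and $\tau\le1$, it follows that $\int\eta^2\le\kappa$. Since $\|\hat g_J\|_2\le1$, we get $Z\le\kappa$.

Let $\phi(t)=t^\lambda-\lambda t+\lambda-1\ge0$ and $S=\int q\,\phi(f/q)$. Then $\int f^\lambda q^{1-\lambda}=S+\lambda-(\lambda-1)Z$, and
\[
(\lambda-1)D_\lambda(f\|\hat f_J)=Z^{\lambda-1}S+\big\{\lambda Z^{\lambda-1}-(\lambda-1)Z^\lambda-1\big\}\le\kappa S,
\]
because the expression in braces is non-positive by Young's inequality.

We have $\phi(t)\le\kappa(\sqrt t-1)^2$ for $t\le4$, and $\phi(t)\le t^\lambda$ for $t>4$. If $f>4q$, then $g>2|\hat g_J|$, so $g\le2|g-\hat g_J|$. Therefore
\[
S\le\kappa\int(\sqrt q-g)^2+\int\eta^{2-2\lambda}\min\big(g,2|g-\hat g_J|\big)^{2\lambda}=:\kappa\,(I)+(II).
\]

\medskip\noindent\textbf{Integral $(I)$.} Considering separately the cases $\eta\le|\hat g_J|$, $|\hat g_J|<\eta\le g$ and $\eta>\max(|\hat g_J|,g)$, we find
\[
(\sqrt q-g)^2\le(\hat g_J-g)^2+\eta^2\one\{g<\eta\}.
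\]
By Proposition \ref{prop:local}, both $\E(I)$ and $\E\|\hat g_J-g\|_2^2$ are at most $\kappa n^{-1}\sum_{Q\in\Lambda}(1+\ell(Q))^2\le\kappa H$.

\medskip\noindent\textbf{Integral $(II)$.} Fix $Q\in\Lambda$ and write $\ell=\ell(Q)$. If $Q$ holds an observation, then $\eta^2\ge\tau2^{\delta d\ell}$ throughout $Q$. By Proposition \ref{prop:local}$(i)$, the expected contribution of $Q$ on this event is at most
\[
\kappa\,\tau^{1-\lambda}\,2^{-\delta d\ell(\lambda-1)}(1+\ell)^{2\lambda}\,\omega_Q^\lambda|Q|\le\kappa\,\tau^{1-\lambda}\omega_Q^\lambda|Q| .
\]
The cell is empty with probability at most $e^{-\mu_Q}$, where $\mu_Q=nF(Q)$. By (\ref{sup}), $(P_Qg)^2\le\kappa\mu_Q\omega_Q$ on $Q$. Using $\eta^2\ge\tau$ and (\ref{leaf}), the expected contribution on this second event is at most
\[
e^{-\mu_Q}\tau^{1-\lambda}\int_Qg^{2\lambda}\le\kappa\,e^{-\mu_Q}(1+\mu_Q)^\lambda\,\tau^{1-\lambda}\omega_Q^\lambda|Q|\le\kappa\,\tau^{1-\lambda}\omega_Q^\lambda|Q| .
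\]
Summing over $\Lambda$ gives $\E(II)\le\kappa H$.

\medskip\noindent\textbf{Evaluation of $H$.} Let $\Ts_0$ be the set of minimal cells of $\Ts$. They are disjoint, and every cell of $\Ts$ contains one of them. Sum a geometric series along the ancestors of each cell of $\Ts_0$, and then use the definition of $\Ts$ and superadditivity:
\[
\sum_{Q\in\Ts}2^{d\sigma pj(Q)}\le\kappa\sum_{Q\in\Ts_0}2^{d\sigma pj(Q)}\le\kappa\,n^{p/2}\sum_{Q\in\Ts_0}|g|_{m,p,Q}^p\le\kappa\,(nL^2)^{p/2}.
\]
A cell of $\Lambda$ either has level $J$ or is a child of a cell of $\Ts$. Since $(\lambda-1)/(\sigma p)\ge1$, we conclude that
\[
nH\le2^{dJ}+\kappa\Big(\sum_{Q\in\Ts}2^{d\sigma p\ell(Q)}\Big)^{\frac{\lambda-1}{\sigma p}}\le2^{dJ}+\kappa\big((nL^2)^{1/(2\sigma)}2^{-dJ}\big)^{\lambda-1}.
\]
This is the stated bound.\qed

\subsection*{Proof of Theorem \ref{thm:minimax}}

The upper bound follows from Theorem \ref{thm:upper}, because $(\bar\lambda-1)(\frac1{2\sigma}-\gamma)=\gamma$.

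\medskip\noindent\textbf{Lower bound for $\lambda\le\lambda^*$.} This is the classical argument. We use Assouad's lemma in the following form (see Tsybakov, 2009, Section 2.7). Suppose that root densities $g_z$, $z\in\{-1,1\}^M$, satisfy $\|g_z-g_{z'}\|_2^2=\rho\,\#\{i:z_i\ne z_i'\}$, with $n\rho\le1$. Then the maximal squared Hellinger risk of any estimator is at least $cM\rho$.

Let $h=n^{-1/(2m+d)}$, and choose $M\asymp h^{-d}$ disjoint balls in $C$ with radius $h$ and centres $x_i$. Let $\chi\ne0$ be smooth, supported in the unit ball and of integral zero. Take $g_z$ proportional to $1+c_0h^m\sum_iz_i\chi((\cdot-x_i)/h)$. The normalising factor does not depend on $z$ and is of order one.

We have $|g_z|_{m,p,C}\le\kappa c_0$. This is immediate for integer $m$. Otherwise, it follows because the derivatives of order $\lfloor m\rfloor$ have increments at most $\kappa c_0h^\theta\min(1,\|x-y\|/h)$. For small $c_0$, the $g_z$ are thus positive, their squares lie in $\Fs^{m,p}(L)$, and $\rho\asymp c_0^2/n$ satisfies $n\rho\le1$. Assouad's lemma and (\ref{order}) give the bound $cn^{-2m/(2m+d)}$.

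\medskip\noindent\textbf{Lower bound for $\lambda>\lambda^*$.} We hide a peak of mass at most $1/(2n)$ in an empty region; perturbations of this size go back at least to Birg\'e (1986). Fix a smooth root density $g_0$ which vanishes on a ball $B\subset C$. Fix also a smooth $\psi\ge0$, supported in the unit ball, with $\|\psi\|_2=1$. Set $L_0=|g_0|_{m,p,C}+|\psi|_{m,p,\R^d}$.

For small $\varepsilon\le1/(2n)$, let $h^d=\varepsilon^{1/(2\sigma)}$. Choose $M\asymp\varepsilon^{-1/(2\sigma)}$ disjoint balls $B_i\subset B$ with radius $h$ and centres $x_i$, and put
\[
g_i=\sqrt{1-\varepsilon}\,g_0+\sqrt\varepsilon\,h^{-d/2}\psi\big((\cdot-x_i)/h\big),\qquad i=1,\dots,M .
\]
The second summand has seminorm at most $\sqrt\varepsilon\,h^{-d\sigma}|\psi|_{m,p,\R^d}=|\psi|_{m,p,\R^d}$, so $f_i=g_i^2\in\Fs^{m,p}(L_0)$. With $f_0=g_0^2$, we have $f_i\ge(1-\varepsilon)f_0$. Every non-negative statistic $Y$ therefore satisfies
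\begin{equation}\label{change}
\E_{f_i}Y\ge(1-\varepsilon)^n\,\E_{f_0}Y\ge\tfrac12\E_{f_0}Y .
\end{equation}

For any density $q$, write $\pi_i=\int_{B_i}q$ and $\pi=\sum_i\pi_i$. Apply H\"older's inequality on $B_i$ and on the complement of all the balls, and then use $a^\lambda b^{1-\lambda}\ge\lambda a-(\lambda-1)b$:
\begin{align}
(\lambda-1)D_\lambda(f_i\|q)&\ge\varepsilon^\lambda\pi_i^{1-\lambda}+(1-\varepsilon)^\lambda(1-\pi)^{1-\lambda}-1\notag\\
&\ge\varepsilon^\lambda\pi_i^{1-\lambda}+(\lambda-1)\pi-\lambda\varepsilon .\label{peak}
\end{align}
At least half of the indices have $\pi_i\le2\pi/M$. For these, the weighted arithmetic--geometric mean inequality shows that (\ref{peak}) is at least $\lambda\varepsilon\{(M/2)^{1-1/\lambda}-1\}$. For small $\varepsilon$, this exceeds $c\,\varepsilon^{1-\gamma}$. Averaging over $i$ and using (\ref{change}), we obtain, for every estimator,
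\[
\max_i\E_{f_i}D_\lambda(f_i\|\hat f)\ge\frac12\,\E_{f_0}\frac1M\sum_iD_\lambda(f_i\|\hat f)\ge c\,\varepsilon^{1-\gamma}.
\]
Take $\varepsilon=1/(2n)$ if $\gamma<1$, and let $\varepsilon\to0$ if $\gamma\ge1$.\qed

\subsection*{Proof of Proposition \ref{prop:adapt}}

$(i)$ We use the progressive mixture rule (Yang and Barron, 1999; Yang, 2000). Given $N$ fixed densities $q_1,\dots,q_N$ and $n'$ observations, let $\tilde f$ be the average of the $n'+1$ successive Bayes predictive densities under the uniform prior. Then, for every $f$,
\[
\E D_1(f\|\tilde f)\le\min_iD_1(f\|q_i)+\frac{\log N}{n'+1}.
\]
Compute $\hat f_J$ for all admissible $J$ from the first $\lceil n/2\rceil$ observations, and mix these densities using the remaining ones. The additional risk is $O(n^{-1}\log\log n)$, so the claim follows from Theorem \ref{thm:upper}.

$(ii)$ Let $\gamma'$ be the exponent (\ref{gamma}) for $(m',p,\lambda)$. It tends to zero as $m'\to\infty$, while $\gamma<1/(2\sigma)$. Take $m'$ so large that $1/(2\sigma)-\gamma'>\gamma$ and $\gamma'<1$, and then $L'$ so large that $f_0\in\Fs^{m',p}(L')$.

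Suppose that $\hat f$ attains the minimax rate on this class. Use the preceding construction with $\varepsilon=1/(2n)$ and $q=\hat f$. Since $D_\lambda(f_0\|\hat f)\ge-\log(1-\pi)\ge\pi$, some index $i$ has $\E_{f_0}\pi_i\le\kappa n^{\gamma'-1}/M$. By (\ref{change}), (\ref{peak}) and Jensen's inequality,
\[
\E_{f_i}D_\lambda(f_i\|\hat f)\ge c\,n^{-1+(\lambda-1)(1/(2\sigma)-\gamma')}-\kappa/n .
\]
As $\lambda\ge2$, this exceeds $n^{\gamma-1}$ by a positive power of $n$.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 246--262.

Aya-Moreno, C., Geenens, G. and Penev, S. (2018). Shape-preserving wavelet-based multivariate density estimation. \emph{J. Multivariate Anal.} 168, 30--47. arXiv:1708.08321.

Aya-Moreno, C., Geenens, G. and Penev, S. (2022). Hellinger-Bhattacharyya cross-validation for shape-preserving multivariate wavelet thresholding. arXiv:2204.13854.

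Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.} 46, 3767--3804.

Barron, A. R., Gy\"orfi, L. and van der Meulen, E. C. (1992). Distribution estimation consistent in total variation and in two types of information divergence. \emph{IEEE Trans. Inform. Theory} 38, 1437--1454.

Birg\'e, L. (1986). On estimating a density using Hellinger distance and some other strange facts. \emph{Probab. Theory Related Fields} 71, 271--291.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.

Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 331--355.

Brown, L., Cai, T., Zhang, R., Zhao, L. and Zhou, H. (2010). The root--unroot algorithm for density estimation as implemented via wavelet block thresholding. \emph{Probab. Theory Related Fields} 146, 401--433.

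Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 345--356.

Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2001). Tree approximation and optimal encoding. \emph{Appl. Comput. Harmon. Anal.} 11, 192--226.

Compton, S. and Li, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. \emph{Appl. Comput. Harmon. Anal.} 3, 215--228.

Di Nezza, E., Palatucci, G. and Valdinoci, E. (2012). Hitchhiker's guide to the fractional Sobolev spaces. \emph{Bull. Sci. Math.} 136, 521--573.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.} 24, 508--539.

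Gerchberg, R. W. and Saxton, W. O. (1972). A practical algorithm for the determination of phase from image and diffraction plane pictures. \emph{Optik} 35, 237--246.

Gy\"orfi, L., Liese, F., Vajda, I. and van der Meulen, E. C. (1998). Distribution estimates consistent in $\chi^2$-divergence. \emph{Statistics} 32, 31--57.

Kamath, S., Orlitsky, A., Pichapati, D. and Suresh, A. T. (2015). On learning distributions from their samples. \emph{Proc. 28th Conference on Learning Theory}, 1066--1100.

Penev, S. and Dechevsky, L. (1997). On non-negative wavelet-based density estimators. \emph{J. Nonparametr. Stat.} 7, 365--394.

Pinheiro, A. and Vidakovic, B. (1997). Estimating the square root of a density via compactly supported wavelets. \emph{Comput. Statist. Data Anal.} 25, 399--415.

Sart, M. (2024). About the optimal estimation of a density with infinite support under Hellinger loss. \emph{Electron. J. Stat.} 18, 4526--4577.

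Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Yang, Y. (2000). Mixing strategies for density estimation. \emph{Ann. Statist.} 28, 75--87.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.

\endgroup
\end{document}
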